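# A Simpler Analysis of Offline Imitation With Supplementary Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

When expert demonstrations are scarce, behavioral cloning (BC) can be run on their union with cheaper, sub-optimal trajectories. Li, Xu, Yu and Luo (2023) bound the imitation gap of this method, NBCU, by the average sub-optimality of the data plus $O(|\mathcal S|H^2\log N/N)$. Their proof delegates the statistical work to a coupling theorem for stochastic experts. We give a short, self-contained proof that telescopes one polynomial along the observed trajectories and completes two squares. It removes the logarithm and gives a two-sided bound with an explicit constant. It also handles a dependence in the union dataset that the coupling theorem does not cover. Finally, we prove the same authors' margin theorem for the weighted method, WBCU, in a few lines.

## 1 Introduction

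In offline imitation learning, a policy is fitted to recorded trajectories without access to the environment. Expert trajectories are often costly, so it is natural to add a supplementary dataset collected by a weaker policy. Li et al. [2023a] analyze two ways to use such data.

The first, NBCU, clones all the data with equal weights. Suppose that each of $N$ trajectories comes from the expert $\pi^{\mathrm E}$ with probability $\eta$, and otherwise from a behavior policy $\pi^\beta$. For state space $\mathcal S$ and horizon $H$, their main bound [Li et al., 2023a, Theorem 2] is

$$
\mathbb E\big[V(\pi^{\mathrm E})-V(\pi^{\mathrm{NBCU}})\big]\lesssim\min\Big\{H,\ (1-\eta)\big(V(\pi^{\mathrm E})-V(\pi^\beta)\big)+\frac{|\mathcal S|H^2\log N}{N}\Big\}.\tag{1}
$$

The second method, WBCU, weights the samples with a logistic discriminator. Their Theorem 5 gives a condition under which this discriminator ranks every good sample above every bad one.

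The printed proof of (1) is brief because it invokes Theorem 4.4 of Rajaraman et al. [2020], which contains the difficulty. That theorem is proved by a coupling, followed by an estimate of how often a data-dependent policy reaches a state absent from the data. Moreover, it assumes that a single Markov policy generated the trajectories, which is generally false for the union dataset (Remark 1). Two questions arise. **(Q1)** Does (1) have a direct, elementary proof under the stated sampling model? **(Q2)** How much analysis does the margin theorem need?

Theorem 1 answers (Q1). The proof uses the Bellman equations, one polynomial inequality (Lemma 1) and second moments (Lemma 2). It needs no coupling and no tail inequality, and it gives unvisited states no separate treatment.

Theorem 2 answers (Q2). Here we keep the original idea of combining curvature with Cauchy–Schwarz, but one scalar observation replaces the eigenvalue analysis.

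## 2 Related Work

**Behavioral Cloning.** Rajaraman et al. [2020] prove an expected gap of $O(|\mathcal S|H^2/N)$ for deterministic experts and $O(|\mathcal S|H^2\log N/N)$ for stochastic Markov experts. They also prove a lower bound of order $\min\{H,|\mathcal S|H^2/N\}$. Theorem 1 matches this lower bound for stochastic experts; we know of no earlier proof that does so. Foster et al. [2024] study BC for general policy classes through maximum likelihood estimation.

**Imitation with Mixed Data.** The algorithms and assumptions below are those of Li et al. [2023a], whose framework is developed further in Li et al. [2023b]. Like them, we compare the learner with a Markov policy that has the same state-action marginals as the data. This construction goes back to Derman and Strauch [1966]; see also Laroche et al. [2022].

**Proof Techniques.** Telescoping a function that satisfies a pointwise convexity inequality is the Burkholder, or Bellman function, method [Burkholder, 1984; Nazarov et al., 2001]. Our potential is inspired by its use for Carleson embeddings and by total-variance arguments in reinforcement learning [Azar et al., 2013]. Absorbing linear noise into a quadratic term is the idea behind offset complexities [Liang et al., 2015]. No theorem from these works is needed below.

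## 3 Preliminary

**Markov Decision Process.** An episodic MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, horizon $H$, initial distribution $\rho$, transitions $P_h(\cdot|s,a)$ and rewards $r_h(s,a)\in[0,1]$. A Markov policy draws $a_h\sim\pi_h(\cdot|s_h)$. A general policy may also use the history and private randomness. For either kind, $d_h^\pi$ denotes the law of $(s_h,a_h)$, and the value is $V(\pi)=\sum_{h=1}^H\langle d_h^\pi,r_h\rangle$.

**Behavioral Cloning.** Given $N$ trajectories $(s_h^i,a_h^i)_{h=1}^H$, let $n_h(s)$ and $n_h(s,a)$ count the visits at step $h$. Tabular BC returns the Markov policy

$$
\widehat\pi_h(a|s)=\frac{n_h(s,a)}{n_h(s)}\qquad\text{if }n_h(s)>0,\tag{2}
$$

which is uniform at the remaining states.

## 4 Analysis of Naive Behavioral Cloning with Union Dataset

The policy $\pi^{\mathrm{NBCU}}$ is (2) computed from $\mathcal D^{\mathrm U}=\mathcal D^{\mathrm E}\cup\mathcal D^{\mathrm S}$, the union of the expert and supplementary datasets.

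**Assumption 1.** *The $N$ trajectories are independent. Each is a roll-out of $\pi^{\mathrm E}$, placed in $\mathcal D^{\mathrm E}$, with probability $\eta\in[0,1]$. Otherwise it is a roll-out of $\pi^\beta$, placed in $\mathcal D^{\mathrm S}$.*

### 4.1 Main Result of NBCU

**Theorem 1.** *Let $\widehat\pi$ be computed from $N\ge1$ independent roll-outs of a general policy $\mu$. Then*

$$
\big|V(\mu)-\mathbb E V(\widehat\pi)\big|\le\frac{11|\mathcal S|H(H+1)}{N}.
$$

*In particular, under Assumption 1,*

$$
\Big|\mathbb E\big[V(\pi^{\mathrm E})-V(\pi^{\mathrm{NBCU}})\big]-(1-\eta)\big(V(\pi^{\mathrm E})-V(\pi^\beta)\big)\Big|\le\frac{11|\mathcal S|H(H+1)}{N}.
$$

The imitation gap never exceeds $H$, and $11H(H+1)\le32H^2\log N$ for $N\ge2$. Thus Theorem 1 implies (1), with coefficient one on the sub-optimality term. The expert need not be deterministic or optimal. All proofs appear in the Appendix.

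**Remark 1.** Li et al. [2023a] treat $\mathcal D^{\mathrm U}$ as demonstrations from the Markov policy $\pi^{\mathrm{mix}}$ with marginals $\eta d_h^{\pi^{\mathrm E}}+(1-\eta)d_h^{\pi^\beta}$. However, Assumption 1 selects the demonstrator once per trajectory, which correlates actions across steps. The two sampling schemes can give different expected values for BC (Example 1, Appendix A.4). A theorem for Markov demonstrators therefore does not apply directly, which is why we allow a general $\mu$.

### 4.2 A Potential for NBCU

Let $u$ and $v$ be the normalized values of a state under the learner and under the comparison policy. We use the potential

$$
\Psi(u,v)=w+w^2+w^2v^2,\qquad w=v-u.
$$

The first term is the quantity to be bounded. The other two supply curvature, which absorbs the noise in the sampled transitions and actions.

**Lemma 1 (One-Step Growth).** *For each $(u,v)\in[-\frac14,\frac14]^2$ there are numbers $\lambda$ and $b$, with $|b|\le\frac{19}8$, such that for all $(u',v')\in[-\frac14,\frac14]^2$ the increment $\delta=\Psi(u',v')-\Psi(u,v)$ satisfies*

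$$
\delta\ge\lambda(u'-u)+(1+bw)(v'-v)+\tfrac14w^2(v'-v)^2+\tfrac1{18}\delta^2.
$$

**Lemma 2 (Completing the Square).**

*(a) Let $\xi\in\mathbb R^k$ be a centered random vector with covariance $C$. For any bounded random vector $f$,*

$$
\mathbb E\big[\langle\xi,f\rangle+\tfrac1{18}f^\top Cf\big]\ge-\tfrac92k.
$$

*(b) Let $A_1,\dots,A_N$ be independent and centered, with $|A_i|\le\frac12$. For any random variables $b,w$ with $|b|\le\frac{19}8$ and $|w|\le\frac12$,*

$$
\mathbb E\sum_i\big(bwA_i+\tfrac14w^2A_i^2\big)\ge-6.
$$

The quantities $f$, $b$ and $w$ may depend arbitrarily on the noise. Consequently, the learned policy never has to be decoupled from its training data.

**Summary.** We add up $\Psi$ over the $N$ trajectories. The sum starts at no less than $N$ times the value difference and ends at zero. By the two lemmas, its expectation falls by $O(|\mathcal S|)$ at most in each step.

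## 5 Analysis of Weighted Behavioral Cloning with Union Dataset

Fix a step $h$ and omit it from the notation. Each sample $x=(s,a)$ has a feature $\phi(x)\in\mathbb R^d$. Let $\widehat d^{\mathrm E}$ and $\widehat d^{\mathrm U}$ be the empirical distributions of the expert and union samples, and put $\ell(y)=\log(1+e^y)$. WBCU assigns $x$ the weight $\exp\langle\phi(x),\theta^\star\rangle$, where $\theta^\star$ minimizes

$$
\mathcal L(\theta)=\sum_x\Big[\widehat d^{\mathrm E}(x)\,\ell\big(-\langle\phi(x),\theta\rangle\big)+\widehat d^{\mathrm U}(x)\,\ell\big(\langle\phi(x),\theta\rangle\big)\Big].
$$

As in Li et al. [2023a], a minimizer is taken to exist. Let $\mathcal G$ contain the samples generated by the expert, in either dataset, and let $\mathcal B$ contain the others. Both sets are nonempty. The margin is

$$
\Delta(\theta)=\min_{x\in\mathcal G}\langle\phi(x),\theta\rangle-\max_{x\in\mathcal B}\langle\phi(x),\theta\rangle.
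$$

**Assumption 2.** *The features of the union samples span $\mathbb R^d$, and $\bar\theta$ is a parameter with $\Delta(\bar\theta)>0$.*

This follows from the rank and linear separability assumptions of Li et al. [2023a], with $\bar\theta$ their maximum-margin unit vector.

Let $x^1\in\mathcal G$ and $x^2\in\mathcal B$ attain the extrema in $\Delta(\theta^\star)$. Define

$$
z=\phi(x^1)-\phi(x^2),\qquad L=\|z\|,\qquad\varepsilon=\mathcal L(\bar\theta)-\mathcal L(\theta^\star),
$$

$$
\kappa(x)=\min_{\theta\in\{\bar\theta,\theta^\star\}}\ell''\big(\langle\phi(x),\theta\rangle\big),\qquad M=\sum_x\big(\widehat d^{\mathrm E}(x)+\widehat d^{\mathrm U}(x)\big)\kappa(x)\,\phi(x)\phi(x)^\top.
$$

**Theorem 2.** *Under Assumption 2, the number $\tau=\lambda_{\min}(M)$ is positive and satisfies*

$$
\varepsilon\ge\tfrac\tau2\|\bar\theta-\theta^\star\|^2.\tag{3}
$$

*For every $\tau>0$ satisfying (3), the condition $\sqrt{2\varepsilon/\tau}<\Delta(\bar\theta)/L$ implies $\Delta(\theta^\star)>0$.*

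This contains Theorem 5 of Li et al. [2023a] together with their quadratic growth lemma.

**Remark 2.** The constant is at least as good as theirs. Let $B$ stack the signed features of the expert samples and of the union samples. Then $M=B^\top\operatorname{diag}(\omega)B$, where $\omega_j$ is $\kappa(x_j)$ divided by the size of the corresponding dataset. The constant constructed in their proof is at most $\lambda_{\min}(B^\top B)\min_j\omega_j\le\lambda_{\min}(M)$.

## 6 Conclusion

The imitation gap of NBCU follows from a polynomial inequality and two second-moment estimates. The argument covers history-dependent demonstrators and loses no logarithm. The margin guarantee for WBCU needs only a curvature bound along one segment. As in the original work, the first result concerns the expected value of a tabular policy, and the second rests on a data-dependent condition. It would be interesting to find a similar potential for policies with function approximation.

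## A Proof of Results in Section 4

### A.1 Proof of Lemma 1

Put $w'=v'-u'$, $\alpha=w'-w$ and $\gamma=w(v'-v)$. Then $|w|,|w'|\le\frac12$ and $w'v'-wv=v'\alpha+\gamma$. Expanding the squares gives

$$
\delta=(1+2w+2wv^2)\alpha+2wv\gamma+R,\qquad R=(1+v'^2)\alpha^2+2(v+v')\alpha\gamma+\gamma^2.
$$

Since $\alpha=(v'-v)-(u'-u)$, the first two terms equal $\lambda(u'-u)+(1+bw)(v'-v)$, where

$$
\lambda=-(1+2w+2wv^2),\qquad b=2+2v^2+2wv,\qquad|b|\le\tfrac{19}8.
$$

Factoring the differences of squares instead gives

$$
|\delta|=\big|(1+w+w')\alpha+(wv+w'v')(v'\alpha+\gamma)\big|\le\tfrac{33}{16}|\alpha|+\tfrac14|\gamma|,
$$

so $\delta^2\le\frac92(\alpha^2+\gamma^2)$ by Cauchy–Schwarz. Finally, $|v+v'|\le\frac12$ yields

$$
R\ge\tfrac12(\alpha^2+\gamma^2)\ge\tfrac14\gamma^2+\tfrac1{18}\delta^2.\qquad\blacksquare
$$

### A.2 Proof of Lemma 2

(a) Almost surely, $\xi$ lies in the range of $C$. Minimizing over $f$ therefore gives $\langle\xi,f\rangle+\frac1{18}f^\top Cf\ge-\frac92\xi^\top C^+\xi$, where $C^+$ is the pseudoinverse. Moreover, $\mathbb E[\xi^\top C^+\xi]=\operatorname{tr}(C^+C)\le k$.

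(b) Let $X=\sum_iA_i$, $Y=\sum_iA_i^2$ and $m=\mathbb EY=\mathbb EX^2$. The claim is trivial if $m=0$. Otherwise, with $Z=bX+\frac14w(Y-m)$,

$$
bwX+\tfrac14w^2Y=wZ+\tfrac14mw^2\ge-Z^2/m.
$$

Independence gives $\operatorname{Var}Y\le\sum_i\mathbb EA_i^4\le m/4$. Since $|Z|\le\frac{19}8|X|+\frac18|Y-m|$, the triangle inequality in $L^2$ gives $\mathbb EZ^2\le(\frac{19}8+\frac1{16})^2m\le6m$. $\blacksquare$

### A.3 Proof of Theorem 1

The second claim is the first applied to the policy $\mu$ that selects $\pi^{\mathrm E}$ or $\pi^\beta$ at the start of the episode, for which $V(\mu)=\eta V(\pi^{\mathrm E})+(1-\eta)V(\pi^\beta)$. For the first claim, it suffices to show that for each $t\in\{1,\dots,H\}$,

$$
\mathbb E\big\langle d_t^\mu-d_t^{\widehat\pi},r_t\big\rangle\le22|\mathcal S|t/N.\tag{4}
$$

Indeed, replacing $r_t$ by $1-r_t$ bounds the opposite sign, and we then sum over $t$.

**Bellman equations.** Fix $t$. Prepend a step $0$ with one state, one action and transition $P_0=\rho$. End the episode after step $t$ by redefining $P_t$ to move deterministically to $s_{t+1}=(s_t,a_t)$. Give this terminal state the payoff $g=r_t/2-1/4$.

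Let $\pi$ be the Markov policy $\pi_h(a|s)=\mathbb P_\mu(a_h=a\mid s_h=s)$, arbitrary at states of probability zero. Let $u_h(s)$ and $v_h(s)$ be the expected terminal payoffs from state $s$ at step $h$ under $\widehat\pi$ and $\pi$, respectively. Both lie in $[-\frac14,\frac14]$, and $v$ does not depend on the data. Write

$$
P_h^if=\sum_{s'}P_h(s'|s_h^i,a_h^i)f(s'),\qquad A_h^i=P_h^iv_{h+1}-v_h(s_h^i).
$$

The Bellman equations of the two policies give

$$
\sum_{i:\,s_h^i=s}\big(P_h^iu_{h+1}-u_h(s)\big)=0\ \text{ for every }s,\qquad\mathbb E[A_h^i\mid s_h^i]=0.\tag{5}
$$

The first identity holds for every dataset, the sum being empty at unvisited states. The second implies that $\mathbb Ev_h(s_h^i)$ is constant in $h$, so $v_0=\langle d_t^\mu,g\rangle$. Hence the left side of (4) equals $2\,\mathbb E[v_0-u_0]$.

**One step.** Let $F_h(s)=\Psi(u_h(s),v_h(s))$. Fix $h\in\{0,\dots,t\}$, and let $w_s,b_s,\lambda_s$ be the quantities of Lemma 1 at $(u_h(s),v_h(s))$. Keeping the dataset fixed, apply that lemma at $s=s_h^i$ with $(u',v')=(u_{h+1}(s'),v_{h+1}(s'))$, and average over $s'\sim P_h^i$. A second moment dominates both the squared mean and the variance, so

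$$
P_h^iF_{h+1}-F_h(s)\ge\lambda_s\big(P_h^iu_{h+1}-u_h(s)\big)+(1+b_sw_s)A_h^i+\tfrac14w_s^2(A_h^i)^2+\tfrac1{18}\operatorname{Var}_{P_h^i}(F_{h+1}).
$$

Let $\xi=\sum_i(e_{s_{h+1}^i}-P_h^i)$, where $e_s$ is the coordinate vector of $s$. Given the pairs $(s_h^i,a_h^i)_{i\le N}$, its summands are independent and centered. Its conditional covariance $C$ thus satisfies $f^\top Cf=\sum_i\operatorname{Var}_{P_h^i}(f)$ for every vector $f$.

Sum the last inequality over $i$ and add $\langle\xi,F_{h+1}\rangle$ to both sides. The $\lambda_s$ terms cancel by (5), leaving

$$
\begin{aligned}
\sum_i\big[F_{h+1}(s_{h+1}^i)-F_h(s_h^i)\big]\ge{}&\sum_iA_h^i\\
&+\sum_s\sum_{i:\,s_h^i=s}\Big(b_sw_sA_h^i+\tfrac14w_s^2(A_h^i)^2\Big)\\
&+\langle\xi,F_{h+1}\rangle+\tfrac1{18}F_{h+1}^\top CF_{h+1}.
\end{aligned}\tag{6}
$$

We take the expectation of each line on the right.

- The first line has mean zero by (5).
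- The second has mean at least $-6|\mathcal S|$. This is Lemma 2(b), applied for each $s$ to the variables $A_h^i\mathbb I\{s_h^i=s\}$, which are independent across $i$ and centered by (5). The line vanishes when $h=0$, since $A_0^i=0$.
- The third has mean at least $-\frac92|\mathcal S|$ when $h<t$, by Lemma 2(a) applied conditionally on the step-$h$ pairs. It vanishes when $h=t$, since $P_t$ is deterministic.

**Telescoping.** Sum (6) over $h=0,\dots,t$. As $u_{t+1}=v_{t+1}=g$, we have $F_{t+1}=0$, so the left side sums to $-NF_0$. Since $\Psi(u,v)\ge v-u$,

$$
N\,\mathbb E[v_0-u_0]\le N\,\mathbb EF_0\le\big(6+\tfrac92\big)|\mathcal S|t\le11|\mathcal S|t.
$$

This proves (4). $\blacksquare$

### A.4 An Example Corresponding to Remark 1

**Example 1.** Take $H=2$, $N=1$, $\eta=\frac12$, a fixed initial state and two actions. Action $a^1$ leads to state $x$, while $a^2$ leads to $x$ or $y$ with equal probability. The only nonzero reward is $r_2(x,a^1)=1$. The expert always plays $a^1$ and the behavior policy always plays $a^2$, so $\pi_2^{\mathrm{mix}}(a^1|x)=\frac23$.

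Under both sampling schemes, the observed trajectory begins with $(a^1,x)$, $(a^2,x)$ or $(a^2,y)$, with probabilities $\frac12,\frac14,\frac14$. The expected values of BC given these beginnings, and overall, are as follows.

| Sampling scheme | $(a^1,x)$ | $(a^2,x)$ | $(a^2,y)$ | $\mathbb EV(\widehat\pi)$ |
|---|---|---|---|---|
| Assumption 1 | $1$ | $0$ | $1/4$ | $27/48$ |
| Roll-out of $\pi^{\mathrm{mix}}$ | $2/3$ | $1/3$ | $1/4$ | $23/48$ |

## B Proof of Results in Section 5

### B.1 Proof of Theorem 2

The function $\ell''(y)=1/(4\cosh^2(y/2))$ is positive, even and decreasing in $|y|$. Its minimum on any interval is therefore attained at an endpoint. Applying this to each sample shows that $\nabla^2\mathcal L\succeq M$ on the segment from $\theta^\star$ to $\bar\theta$. Also $M\succ0$, because the features span $\mathbb R^d$. Since $\nabla\mathcal L(\theta^\star)=0$, Taylor's formula gives (3) with $\tau=\lambda_{\min}(M)$.

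By the choice of $z$, we have $\Delta(\theta^\star)=\langle z,\theta^\star\rangle$ and $0<\Delta(\bar\theta)\le\langle z,\bar\theta\rangle$. In particular, $L>0$. For any $\tau>0$ satisfying (3), Cauchy–Schwarz gives

$$
\Delta(\theta^\star)\ge\Delta(\bar\theta)-\langle z,\bar\theta-\theta^\star\rangle\ge\Delta(\bar\theta)-L\sqrt{2\varepsilon/\tau},
$$

which is positive under the stated condition. $\blacksquare$
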